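\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\fat}{fat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ncoh}{n_{\mathrm{coh}}}
\newcommand{\ncl}{n_{\mathrm{cl}}}
\newcommand{\nprop}{n_{\mathrm{prop}}}

\title{Shattering and Learnability of Quantum Measurement Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
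Classifying quantum states from labeled copies is a basic task in quantum machine learning. For classical data, the VC and fat-shattering dimensions decide which hypothesis classes can be learned. For classes of quantum measurements, the answer stated in the literature is again the fat-shattering dimension. We show that this answer is incorrect and give a replacement. We first construct two classes with the same outcome-probability functions and finite fat-shattering dimension, of which one is learnable and the other is not. We next construct a properly learnable class with a subclass that is not properly learnable. Hence no parameter that is monotone in the class can characterize the original model. Once properness is dropped, characterizations exist. A class is learnable with quantum memory if and only if its \emph{blind shattering dimension} is finite at every scale. For learners that return a classical description of a measurement, a second dimension determines the sample complexity up to a polynomial and a constant change of scale. Both characterizations rest on an agnostic boosting method for quantum data.
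\end{abstract}

\section{Introduction}
A quantum classifier, such as a quantum neural network followed by a readout, is a two-outcome measurement. When the inputs come from an experiment, the learner has no description of them. It receives one copy of each input state together with a label, and it must compete with the best measurement in a given class. Heidari, Padakandla and Szpankowski formalized this task as a version of agnostic PAC learning \cite{HPS}. Evaluating one hypothesis on an example generally disturbs that example, so a small generalization gap does not by itself give a learning algorithm.

The first question about a learning model is which classes it can learn. Classically, the answer is a shattering dimension: the VC dimension for deterministic classifiers \cite{BEHW}, and the fat-shattering dimension for probabilistic ones \cite{KS,ABCH}. For measurement classes, Padakandla and Magner gave a sufficient condition and left the characterization open \cite{PM}. They later stated that finite fat-shattering dimension is necessary and sufficient \cite{MP}. If this were true, the incompatibility of measurements would never affect whether a class can be learned.

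This paper shows that the condition is not sufficient, and determines what can take its place. The results are the following.
\begin{itemize}
\item We give two measurement classes with identical outcome-probability functions and fat-shattering dimension $O(\log(2/\gamma))$ at scale $\gamma$. One is properly learnable with single-copy measurements. The other is not learnable even with joint measurements and quantum memory.
\item We show that proper learnability is not inherited by subclasses. Therefore no shattering dimension, covering number or other monotone parameter characterizes the model of \cite{HPS,MP}.
\item We characterize learnability for the most general learners, which may keep their examples in quantum memory until the test state arrives. The only obstruction is a quantum form of shattering: some hypothesis correlates with the labels, yet the labels look like fair coins to every measurement of the sample.
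\item We characterize learnability for improper learners with classical output, with polynomial bounds. We also show that the three types of learner have strictly different power.
\end{itemize}

\section{Related Work}
\textbf{Learning measurement classes.} The closest works are \cite{HPS,PM,MP}, whose learning rules divide the class into exactly or approximately jointly measurable parts. Further sample bounds appear in \cite{HS}, and Das and Magner compare single-copy and entangled learning rules \cite{DM}. A finite class can be learned from polylogarithmically many examples by threshold search \cite{BO} or by dimension-free shadow tomography \cite{JHL,GPSTW}. Fanizza, Quek and Rosati give covering-number conditions that are sufficient in a related model \cite{FQR}. The fat-shattering bounds of \cite{CHY} apply when the input states are known to the learner. Monr\`as, Sent\'is and Wittek show that quantum memory does not help in a fixed finite dimension as the number of test states grows \cite{MSW}, whereas our bounds must hold uniformly in the dimension. We are not aware of an earlier counterexample to the characterization in \cite{MP}. Our first one uses the known geometry of anticommuting observables \cite{WW} and a type of hard state that is standard in tomography lower bounds \cite{HKP}.

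\textbf{Refutation, boosting and proper learning.} Our characterization for learners with quantum memory follows the plan of Vadhan \cite{Vad} and of Kothari and Livni \cite{KL}. A test that tells structured labels from random ones gives a weak learner by Yao's hybrid argument \cite{Yao}, and the weak learner is then boosted. The boosters used for this purpose relabel each example according to the current prediction on it \cite{KK,Fel}. That step is unavailable here, since computing the prediction changes the example, and the current predictor is itself consumed by use. We replace it by a resolvent barrier whose gradient can be prepared by filtering fresh examples. We apply functions of a stored predictor by averaging it over many blocks, in the spirit of density matrix exponentiation \cite{LMR}. The quantum boosting of \cite{AM} concerns classical concepts and does not meet these difficulties. For multiclass learning, proper learnability is known to differ from learnability \cite{DS} and to be non-monotone \cite{ADDST}. Neither effect occurs in classical binary classification.

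\section{Problem Setup}
\subsection{Quantum Basics and Notations}
All Hilbert spaces are separable. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A measurement $\{E_+,E_-\}$ with outcomes $\pm1$ is identified with the Hermitian contraction $A=E_+-E_-$, which we call a \emph{classifier}. Its mean outcome on a state $x$ is $\Tr(Ax)$.

As in \cite{MP}, a learning problem consists of a set $\cX$ of states on $\cH$, called the \emph{domain}, and a nonempty class $\cF$ of classifiers. A pair $(x,y)\in\cX\times\{\pm1\}$ is drawn from an unknown distribution. The learner receives $y$ and one register in state $x$. One example is thus in the state
\[
\sigma=\sigma_+\otimes|{+1}\rangle\langle{+1}|+\sigma_-\otimes|{-1}\rangle\langle{-1}|,\qquad \sigma_\pm=\E\big[x\,\mathbf 1\{y=\pm1\}\big].
\]
Any state of this block form is an \emph{example state}. It is \emph{over $\cX$} if it arises from a distribution on $\cX\times\{\pm1\}$. Its \emph{marginal} and \emph{signal} are
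\[
\rho_\sigma=\sigma_++\sigma_-,\qquad \Delta_\sigma=\sigma_+-\sigma_-,\qquad\text{so that}\quad -\rho_\sigma\le\Delta_\sigma\le\rho_\sigma .
\]
Replacing the label by a fair coin gives $\sigma_\circ=\rho_\sigma\otimes I/2$.

The \emph{correlation} of a classifier $A$ is $\Tr(A\Delta_\sigma)$, and its misclassification risk is $(1-\Tr(A\Delta_\sigma))/2$. We put
\[
\opt(\sigma)=\sup_{A\in\cF}\Tr(A\Delta_\sigma).
\]
The largest correlation among all classifiers is $\|\Delta_\sigma\|_1$.

\subsection{Learners and Sample Complexity}
\begin{definition}[Learners]
A \emph{classical-output learner} makes an arbitrary joint measurement on $n$ examples and returns a classifier. It is \emph{proper} if this classifier always lies in $\cF$. A \emph{coherent learner} is a Hermitian contraction $\bB$ acting jointly on $n$ examples and a test register. Its \emph{effective operator} $B(\sigma)$ is defined by
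\[
\Tr(B(\sigma)x)=\Tr\big(\bB(\sigma^{\otimes n}\otimes x)\big)\qquad\text{for all states }x,
\]
and its correlation is $\Tr(B(\sigma)\Delta_\sigma)$.
\end{definition}

A learner has \emph{accuracy} $\epsilon$ if its expected correlation is at least $\opt(\sigma)-\epsilon$ for every $\sigma$ over $\cX$. The least numbers of examples that the three types need satisfy $\ncoh(\epsilon)\le\ncl(\epsilon)\le\nprop(\epsilon)$. A problem is \emph{learnable} by a given type if the corresponding number is finite for all $\epsilon>0$.

\begin{remark}
Proper learnability is the PAC learnability of \cite{HPS,MP}, with joint measurements allowed. Excess risk at most $\epsilon$ with probability $1-\delta$ gives accuracy $2(\epsilon+\delta)$. Conversely, a learner of accuracy $\epsilon\le1$ reaches correlation $\opt(\sigma)-2\epsilon$ with probability at least $\epsilon/4$, and repetition with validation raises the confidence.
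\end{remark}

\subsection{Shattering Dimensions}
The \emph{profile} of a state $x$ is the vector $(\Tr(Ax))_{A\in\cF}$. The fat-shattering dimension $\fat_\gamma$ is the supremum of all $d$ for which there are $x_1,\dots,x_d\in\cX$ and witnesses $r_1,\dots,r_d\in\mathbb R$ with the following property: every $y\in\{\pm1\}^d$ has an $A\in\cF$ with $y_i(\Tr(Ax_i)-r_i)\ge\gamma$ for all $i$. It depends only on the set of profiles.

Below, an \emph{ensemble} is a finitely supported probability distribution. Each dimension is a supremum over integers $k\ge1$, and is $0$ if no $k$ qualifies. We begin with the version for the domain of all states.

\begin{definition}[Blind Shattering]\label{def:plain}
The dimension $d^*_\gamma$ is the supremum of all $k$ for which there is an ensemble of example states $\sigma$, each with $\opt(\sigma)\ge\gamma$, such that
\[
\big\|\E\big[\sigma^{\otimes k}-\sigma_\circ^{\otimes k}\big]\big\|_1\le1 .
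\]
\end{definition}

The condition says that no measurement of $k$ examples tells their labels from fair coins with advantage above $1/2$. For instance, suppose that $N$ orthogonal states are shattered in the VC sense. Give them random labels and sample them uniformly. For $k\le\sqrt N$, the $k$ draws are distinct with probability at least $1/2$, so $d_1^*\ge\lfloor\sqrt N\rfloor$.

For a general domain we add a witness. It is a second source of examples, which may cancel the predictable part of the labels. It is charged the largest correlation that any classifier could have with it.

\begin{definition}[Blind and Locked Dimensions]\label{def:dim}
A pair of example states $(\sigma,\tau)$ is \emph{$\gamma$-admissible} if $\sigma$ is over $\cX$ and $\opt(\sigma)\ge\|\Delta_\tau\|_1+\gamma$. Write $\mu=(\sigma+\tau)/2$.
\begin{enumerate}
\item[(a)] The \emph{blind shattering dimension} $d_\gamma$ is the supremum of all $k$ for which some ensemble of $\gamma$-admissible pairs satisfies
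\[
\big\|\E\big[\sigma^{\otimes k}\otimes(\mu^{\otimes k}-\mu_\circ^{\otimes k})\big]\big\|_1\le1 .
\]
\item[(b)] The \emph{locked dimension} $\ell_\gamma$ is the supremum of all $k$ for which some ensemble of $\gamma$-admissible pairs satisfies
\[
\E\big\|\E[\Delta_\mu\mid Z]\big\|_1\le1/k
\]
whenever $Z$ is the outcome of a measurement on $\sigma^{\otimes k}\otimes\tau^{\otimes k}$.
\end{enumerate}
\end{definition}

\section{Main Results}
We first show which characterizations are impossible and then give those that hold. The proofs are in Appendix~\ref{app:proofs}. Throughout, $\epsilon,\gamma\in(0,1]$ and $C$ denotes an absolute constant.

\subsection{Limits of Classical Complexity Measures}
\begin{theorem}[Profiles Do Not Determine Learnability]\label{thm:profile}
There are classes $\cF_1=\{\Gamma_j\}_{j\ge1}$ and $\cF_2=\{A_j\}_{j\ge1}$, each on the domain of all states, with the following properties.
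\begin{enumerate}
\item[(a)] For both classes the set of profiles is the closed unit ball of real $\ell_2$, and $\fat_\gamma\le1+2\log_2(1/\gamma)$.
\item[(b)] The measurements $\Gamma_j$ are projective. For $\epsilon\le1/2$, the class formed by the first $m$ of them has $\ncoh(\epsilon)\ge\ln(m/4)/(4\epsilon^2)$. Hence $\cF_1$ is not learnable by any type of learner.
\item[(c)] $\cF_2$ is properly learnable with single-copy measurements.
\end{enumerate}
\end{theorem}

\begin{remark}
The two classes share every parameter computed from the functions $x\mapsto\Tr(Ax)$. This includes uniform covering numbers, worst-case Rademacher complexities and their sequential versions. None of these decides learnability.
\end{remark}

One might try to repair the characterization by adding a measure of incompatibility, such as the joint measurability covering number of \cite{MP}. The next theorem excludes all repairs of this kind.

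\begin{theorem}[Proper Learnability Is Not Monotone]\label{thm:monotone}
There are a countable domain of pure states and classes $\cF'\subset\cF$ of projective measurements such that $\cF$ is properly learnable with single-copy measurements, while $\cF'$ is not properly learnable even with joint measurements.
\end{theorem}

\begin{remark}
A condition that passes from a class to its subclasses therefore cannot be equivalent to proper learnability. Finiteness of a shattering dimension is such a condition, however shattering is defined. The theorem also separates learning from uniform estimation. If the risks of all members of $\cF$ could be estimated simultaneously from a bounded number of examples, then $\cF'$ would be properly learnable.
\end{remark}

\subsection{Characterizations of Learnability}
Without properness, learnability does pass to subclasses. Our main theorem identifies the dimension that governs it.

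\begin{theorem}[Coherent Learners]\label{thm:coh}
A problem $(\cX,\cF)$ is coherently learnable if and only if $d_\gamma<\infty$ for all $\gamma>0$. More precisely:
\begin{enumerate}
\item[(a)] $d_\gamma\le200\,\gamma^{-2}\big(\ncoh(\gamma/2)+1\big)$.
\item[(b)] $\ncoh(\epsilon)\le D^{CD^2/\epsilon}$, where $D=\max\{d_{\epsilon/16}+1,\,64/\epsilon\}$.
\item[(c)] If $\cX$ is the set of all states, then (a) also holds for $d^*_\gamma$, and $d_\gamma\le d^*_{\gamma/2}$. Thus $\cF$ is coherently learnable if and only if $d^*_\gamma<\infty$ for all $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is the substantial direction. A learner may fail only because it falls slightly short of the best hypothesis on labels that are largely predictable. The theorem turns every such failure into arbitrarily long sequences of labels that are jointly hard to tell from fair coins. To prove that a class is learnable, it is therefore enough to give a test that detects correlation.
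\end{remark}

\begin{theorem}[Classical-Output Learners]\label{thm:cl}
A problem $(\cX,\cF)$ is learnable with classical output if and only if $\ell_\gamma<\infty$ for all $\gamma>0$. More precisely,
\[
\ell_\gamma\le\max\{\ncl(\gamma/2),\,4/\gamma\},\qquad
\ncl(\epsilon)\le C\epsilon^{-3}\max\{\ell_{\epsilon/16}+1,\,64/\epsilon\}^4 .
\]
\end{theorem}

\begin{remark}
The locked dimension is the minimax dual of weak learning. Theorem~\ref{thm:cl} thus says that weak and strong agnostic learning from quantum data are polynomially equivalent. It is an analogue of the hard-core lemma \cite{Imp}.
\end{remark}

\begin{corollary}[Strict Hierarchy]\label{cor:hier}
The class $\cF'$ of Theorem~\ref{thm:monotone} is learnable with classical output but not properly. On the domain of all states of an infinite-dimensional space, the class $\{2|\psi\rangle\langle\psi|-I:\|\psi\|=1\}$ has $d^*_\gamma=O(\gamma^{-4})$. It is coherently learnable but not learnable with classical output.
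\end{corollary}

\section{Conclusion}
The fat-shattering dimension does not characterize the learnability of measurement classes, and in the proper model with a prescribed domain no monotone parameter does. For improper learners, the blind and locked dimensions give characterizations on every domain. Two questions are not settled here. The bounds in Theorem~\ref{thm:coh} are exponentially far apart, and we do not know whether this is necessary. Also, Theorem~\ref{thm:monotone} uses a restricted domain, and we do not know whether proper learnability is monotone on the domain of all states.

\begin{thebibliography}{99}\small
\bibitem{HPS} M. Heidari, A. Padakandla, and W. Szpankowski. A theoretical framework for learning from quantum data. arXiv:2107.06406, 2021.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
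\bibitem{KS} M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. \emph{JCSS}, 1994.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem{PM} A. Padakandla and A. Magner. PAC learning of quantum measurement classes: Sample complexity bounds and universal consistency. \emph{AISTATS}, 2022.
\bibitem{MP} A. Magner and A. Padakandla. Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes. arXiv:2308.12304, 2023.
\bibitem{HS} M. Heidari and W. Szpankowski. New bounds on quantum sample complexity of measurement classes. \emph{ISIT}, 2024.
\bibitem{DM} A. P. Das and A. Magner. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328, 2026.
\bibitem{BO} C. B\u{a}descu and R. O'Donnell. Improved quantum data analysis. \emph{STOC}, 2021.
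\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{FQR} M. Fanizza, Y. Quek, and M. Rosati. Learning quantum processes without input control. \emph{PRX Quantum}, 2024.
\bibitem{CHY} H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559, 2015.
\bibitem{MSW} A. Monr\`as, G. Sent\'is, and P. Wittek. Inductive supervised quantum learning. \emph{Phys. Rev. Lett.}, 2017.
\bibitem{WW} S. Wehner and A. Winter. Higher entropic uncertainty relations for anti-commuting observables. \emph{J. Math. Phys.}, 2008.
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.}, 2021.
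\bibitem{Vad} S. Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem{KL} P. Kothari and R. Livni. Improper learning by refuting. \emph{ITCS}, 2018.
\bibitem{Yao} A. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\bibitem{KK} A. Kalai and V. Kanade. Potential-based agnostic boosting. \emph{NeurIPS}, 2009.
\bibitem{Fel} V. Feldman. Distribution-specific agnostic boosting. \emph{ICS}, 2010.
\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 2014.
\bibitem{AM} S. Arunachalam and R. Maity. Quantum boosting. arXiv:2002.05056, 2020.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem{ADDST} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. \emph{ALT}, 2025.
\bibitem{Imp} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
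\bibitem{Fan} K. Fan. Minimax theorems. \emph{PNAS}, 1953.
\end{thebibliography}

\appendix

\section{Notations}
\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$\cX,\ \cF$ & domain of states and class of classifiers\\
$\rho_\sigma,\ \Delta_\sigma$ & marginal and signal of the example state $\sigma$\\
$\sigma_\circ$ & $\sigma$ with its label replaced by a fair coin\\
$\opt(\sigma)$ & best correlation within $\cF$\\
$\bB,\ B(\sigma)$ & operator on examples and test register, and its effective operator\\
$d_\gamma,\ d^*_\gamma,\ \ell_\gamma$ & dimensions of Definitions~\ref{def:plain} and~\ref{def:dim}\\
$\clip(u)$ & the point of $[-1,1]$ nearest to $u$\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}
We use two published results.

\begin{lemma}[Minimax; see \cite{Fan}]\label{lem:minimax}
Let $\{f_\alpha\}$ be continuous affine functions on a compact convex subset of a locally convex space. If every finite convex combination of them takes a value at least $c$ somewhere, then some point satisfies $f_\alpha\ge c$ for all $\alpha$.
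\end{lemma}

\begin{lemma}[Consistent Hypotheses; see \cite{BEHW}]\label{lem:vc}
For all $v,\epsilon,\delta$ there is an $n$ with the following property. Fix a distribution on a countable set, a family of subsets with VC dimension at most $v$, and a member $S$ of the family. With probability at least $1-\delta$ over $n$ independent points, every member that agrees with $S$ on these points differs from $S$ on a set of probability at most $\epsilon$.
\end{lemma}

The next lemma reduces proper learning to producing a short list.

\begin{lemma}[Validation]\label{lem:list}
Suppose that for all $\epsilon,\delta>0$, single-copy measurements on boundedly many examples produce a list in $\cF$ of bounded length that contains, with probability at least $1-\delta$, a classifier of excess risk at most $\epsilon$. Then $\cF$ is properly learnable with single-copy measurements.
\end{lemma}
\begin{proof}
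Measure each listed classifier on its own batch of fresh examples and return the one with the smallest error rate. Hoeffding's inequality and a union bound over the list give the claim.
\end{proof}

A coherent learner does not know its own effective operator. The following lemma shows that it can nevertheless apply Lipschitz functions of it. The reason is stability: after averaging over many blocks of examples, each block has little influence.

\begin{lemma}[Functions of an Effective Operator]\label{lem:calculus}
Let $\bB$ be Hermitian with $\|\bB\|\le2$, acting on $n$ examples and a test register. Let $\overline\bB=\frac1r\sum_{j=1}^r\bB_j$, where $\bB_j$ is $\bB$ applied to the $j$-th of $r$ disjoint blocks of $n$ examples and to one common test register. Let $f:[-2,2]\to[-1,1]$ be $L$-Lipschitz. For every $\sigma$, writing $B=B(\sigma)$:
\begin{enumerate}
\item[(a)] the effective operator of $f(\overline\bB)$ is within $6Lr^{-1/4}$ of $f(B)$ in operator norm;
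\item[(b)] for every test state $x$, tracing out the examples from $f(\overline\bB)(\sigma^{\otimes rn}\otimes x)f(\overline\bB)$ leaves an operator within $12Lr^{-1/4}$ of $f(B)xf(B)$ in trace norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi$ purify $\sigma^{\otimes n}$, and define the isometry $Vv=\Psi^{\otimes r}\otimes v$. Then $V^\dagger\bB_jV=B$. Since the blocks are disjoint, $V^\dagger\bB_i\bB_jV=B^2$ for $i\ne j$. The operators
\[
N_j=\bB_jV-VB=(I-VV^\dagger)\bB_jV
\]
therefore satisfy $\|N_j\|\le2$ and $N_i^\dagger N_j=0$ for $i\ne j$. Hence $\|\overline\bB V-VB\|\le\theta:=2/\sqrt r$. The identity
\[
e^{it\overline\bB}V-Ve^{itB}=i\int_0^te^{is\overline\bB}(\overline\bB V-VB)e^{i(t-s)B}\,ds
\]
shows that its left side has norm at most $\min\{|t|\theta,2\}$.

Extend $f$ by reflection to an $L$-Lipschitz function of period $8$. Write $f(u)=\sum_jc_je^{it_ju}$ with $t_j=\pi j/4$. Parseval's identity for $f'$ gives $\sum_jt_j^2|c_j|^2\le L^2$, so the series converges absolutely. By Cauchy--Schwarz,
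\begin{align*}
\|f(\overline\bB)V-Vf(B)\|
&\le L\Big(\sum_{j\ne0}\min\{\theta,2/|t_j|\}^2\Big)^{1/2}\\
&\le L\Big(\frac8\pi\int_0^\infty\min\{\theta,2/t\}^2dt\Big)^{1/2}
=L\sqrt{32\theta/\pi}\le6Lr^{-1/4}.
\end{align*}
Multiplying by $V^\dagger$ gives (a). Part (b) follows from $\|SxS^\dagger-TxT^\dagger\|_1\le2\|S-T\|$ for the contractions $S=f(\overline\bB)V$ and $T=Vf(B)$.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}
We begin with the boosting step shared by Theorems~\ref{thm:coh} and~\ref{thm:cl}. Fix $\epsilon$ and put $\lambda=\epsilon/16$. Fix $\sigma$ over $\cX$, with marginal $\rho$ and signal $\Delta$. For $|u|<1+\lambda$ and Hermitian $B$ with $\|B\|<1+\lambda$, define
\[
K_\pm(u)=\frac{\lambda}{1+\lambda\mp u},\qquad \phi=2\lambda(K_++K_-),\qquad F(B)=\Tr(B\Delta)-\Tr(\phi(B)\rho).
\]
On $[-1,1]$ the functions $K_\pm$ take values in $[0,1]$ and are $(1/\lambda)$-Lipschitz.

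We derive two sources of examples from $\sigma$. The first, $\sigma'$, keeps the label with probability $1/4$ and otherwise replaces it by a fair coin. It is over $\cX$ and has signal $\Delta/4$.

The second is the \emph{filtered source} of a classifier $B$. Discard the label of an example, choose a uniform sign $s$, and apply to the state a filter whose success Kraus operator is $K_s(B)$. On success, output the filtered state with label $-s$. On failure, output a fixed state with a fair label. The signal of this source is $-\widehat\Delta/4$, where
\[
\widehat\Delta=2K_+(B)\rho K_+(B)-2K_-(B)\rho K_-(B).
\]

\begin{lemma}[Boosting Step]\label{lem:step}
Let $B$ be a classifier. Let $\tau$ be an example state with $\|\Delta_\tau+\widehat\Delta/4\|_1\le\zeta\le\epsilon/128$, and put $\mu=(\sigma'+\tau)/2$.
\begin{enumerate}
\item[(a)] $\Tr(B\Delta)-4\lambda\le F(B)\le\Tr(B\Delta)$, and $F$ is $5$-Lipschitz on classifiers in operator norm.
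\item[(b)] If $E$ is Hermitian and $\|E\|\le\lambda/2$, then
\[
F(\clip(B+E))\ge F(B)+8\Tr(E\Delta_\mu)-8\|E\|^2/\lambda-2\lambda\zeta .
\]
\item[(c)] If $\Tr(B\Delta)\le\opt(\sigma)-\epsilon/2$ and $|\Tr(B\Delta_\mu)|\le\epsilon/64$, then $(\sigma',\tau)$ is $(\epsilon/16)$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $0\le\phi\le4\lambda$ on $[-1,1]$. For classifiers $B$ and $B'$, the resolvent identity gives $\|K_\pm(B)-K_\pm(B')\|\le\|B-B'\|/\lambda$. Hence $\|\phi(B)-\phi(B')\|\le4\|B-B'\|$.

For the other parts put $G=\Delta-\widehat\Delta$. Since $8\Delta_\mu=\Delta+4\Delta_\tau$, we have
\begin{equation}\label{eq:G}
\|8\Delta_\mu-G\|_1\le4\zeta .
\end{equation}

For (b), let $X=B+E$, $R_\pm=(1+\lambda\mp B)^{-1}$ and $R'_\pm=(1+\lambda\mp X)^{-1}$. Then $\|R_\pm\|\le1/\lambda$, $\|R_\pm'\|\le2/\lambda$, and
\[
R'_\pm=R_\pm\pm R_\pm ER_\pm+R_\pm ER'_\pm ER_\pm .
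\]
As $\phi(X)=2\lambda^2(R_+'+R_-')$, this gives $F(X)\ge F(B)+\Tr(EG)-8\|E\|^2/\lambda$. By \eqref{eq:G}, $\Tr(EG)\ge8\Tr(E\Delta_\mu)-2\lambda\zeta$.

It remains to show that clipping does not decrease $F$. Write $X-\clip(X)=P-N$, where $P$ and $N$ are the positive parts of $X-I$ and $-X-I$. From $-\rho\le\Delta\le\rho$ we get $\Tr((P-N)\Delta)\le\Tr((P+N)\rho)$. The function $\phi$ is even, and $\phi'=2K_+^2-2K_-^2\ge1$ on $[1,1+\lambda)$. Therefore $\phi(X)-\phi(\clip(X))\ge P+N$. Together these give $F(\clip(X))\ge F(X)$.

For (c), the inequality $v\lambda^2/(\lambda+v)^2\le\lambda/4$ for $v\ge0$ shows that $(1\mp u)K_\pm(u)^2\le\lambda/4$ on $[-1,1]$. Consequently,
\[
\|\widehat\Delta\|_1\le2\Tr\big((K_+(B)^2+K_-(B)^2)\rho\big)\le\Tr(B\widehat\Delta)+\lambda=\Tr(B\Delta)-\Tr(BG)+\lambda .
\]
By \eqref{eq:G}, $|\Tr(BG)|\le\epsilon/8+4\zeta$. Thus
\[
\opt(\sigma')-\|\Delta_\tau\|_1\ge\frac{\opt(\sigma)-\|\widehat\Delta\|_1}{4}-\zeta
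\ge\frac14\Big(\frac\epsilon2-\frac\epsilon8-\frac\epsilon{16}\Big)-2\zeta\ge\frac\epsilon{16}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:profile}}
\begin{proof}
On the Hilbert space whose basis consists of the binary sequences with finitely many ones, let $\Gamma_j=Z_1\cdots Z_{j-1}X_j$, where $X_j$ and $Z_j$ are the Pauli operators on bit $j$. These are pairwise anticommuting Hermitian unitaries. On the space with basis $|0\rangle,|1\rangle,\dots$, let $A_j=|0\rangle\langle j|+|j\rangle\langle0|$.

\emph{Part (a).} For real $a\in\ell_2$, anticommutation shows that $\Gamma(a)=\sum_ja_j\Gamma_j$ converges in norm and that $\Gamma(a)^2=\|a\|_2^2I$. Hence every profile of $\cF_1$ lies in the unit ball. If $\|a\|_2=1$, then $\Gamma(a)$ is a Hermitian unitary that anticommutes with $\Gamma(b)$ for $b\perp a$. It therefore has a unit eigenvector $v$ with eigenvalue $1$. The relation $\Gamma_j\Gamma(a)+\Gamma(a)\Gamma_j=2a_jI$ shows that $v$ has profile $a$.

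For $\cF_2$ and any state $x$, we have
\[
\sum_{j\ge1}\Tr(A_jx)^2\le4\sum_{j\ge1}x_{00}x_{jj}=4x_{00}(1-x_{00})\le1 .
\]
A unit vector $a$ is the profile of $(|0\rangle+\sum_ja_j|j\rangle)/\sqrt2$. By convexity, both sets of profiles equal the unit ball.

Suppose that $d\ge1$ states are shattered at scale $\gamma$, and let $a$ be the profile of the first. Whatever its witness, one of the two labels forces $|a_j|\ge\gamma$. There are $2^{d-1}$ patterns with that label, and they need distinct indices $j$. Hence $2^{d-1}\gamma^2\le1$.

\emph{Part (b).} Work on the first $m$ qubits and put $\alpha=2\epsilon$. For $j\le m$, let
\[
\sigma^{(j)}=2^{-m-1}\sum_{y=\pm1}(I+\alpha y\Gamma_j)\otimes|y\rangle\langle y| .
\]
Its signal is $\Delta_j=\alpha2^{-m}\Gamma_j$, so $\opt(\sigma^{(j)})=\alpha$. The signals are orthogonal in the Hilbert--Schmidt inner product. Moreover, $\|\Delta_j\|_2^2=\alpha^22^{-m}$ and $\|\sigma^{(j)}\|_2^2=(1+\alpha^2)2^{-m-1}$. Put $Y=\frac1m\sum_j(\sigma^{(j)})^{\otimes n}\otimes\Delta_j$. The correlation of any coherent learner, averaged over $j$, is at most
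\[
\|Y\|_1\le2^{((m+1)n+m)/2}\|Y\|_2=\alpha\sqrt{(1+\alpha^2)^n/m}.
\]
Accuracy $\epsilon$ requires this to be at least $\alpha/2$. Hence $e^{\alpha^2n}\ge m/4$.

\emph{Part (c).} Positivity of $\sigma_\pm$ and Cauchy--Schwarz give $|\Tr(A_j\Delta_\sigma)|\le2\sqrt{(\rho_\sigma)_{jj}}$. Call $j$ \emph{heavy} if $(\rho_\sigma)_{jj}\ge\epsilon^2/4$. There are at most $4/\epsilon^2$ heavy indices, and the risks of any two other indices differ by at most $\epsilon$. Measuring $\lceil4\epsilon^{-2}\ln(4/(\epsilon^2\delta))\rceil$ examples in the standard basis reveals all heavy indices with probability at least $1-\delta$. List the observed positive indices together with $1,\dots,\lfloor4/\epsilon^2\rfloor+1$, at least one of which is not heavy. Lemma~\ref{lem:list} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:monotone}}
We encode the leaves of a tree as states. Many copies of one leaf will not identify it, but single copies of two different leaves will reveal the node at which they separate.

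\begin{proof}
\emph{The trees.} For each $m\ge1$ put
\[
p=p_m=2^{-m},\qquad L=m2^{m^2},\qquad q=2^{(m+1)L}.
\]
Let $\Sigma_L=[q]$. For $i=L-1,\dots,1$, let $\Sigma_i$ be the set of all functions $\Sigma_{i+1}\times\dots\times\Sigma_L\to[q]$. The nodes of tree $m$ are the sequences $u=(c_1,\dots,c_j)$ with $c_i\in\Sigma_i$ and $0\le j\le L$. The leaves are those of length $L$.

For a node of length at least $j\ge1$, its \emph{level-$j$ message} $w_j$ consists of $c_j$ and, for each $i<j$, the restriction of $c_i$ to the arguments whose $\Sigma_j$-coordinate differs from $c_j$. This message depends only on $c_1,\dots,c_j$. The messages have two properties.
\begin{enumerate}
\item[(P1)] If two leaves first differ at level $j$, then their level-$j$ messages differ and together determine both prefixes of length $j$. Indeed, for $c_j\ne c_j'$, the two restrictions of each common symbol $c_i$, $i<j$, cover all of its arguments.
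\item[(P2)] In a leaf, changing the single value $c_i(c_{i+1},\dots,c_L)$ changes no message other than $w_i$. Indeed, earlier messages do not involve $c_i$, and later messages omit this value. For $i=L$, the value in question is $c_L$ itself.
\end{enumerate}

\emph{The states and the classes.} Let $\cH_m$ consist of $L$ registers. Register $j$ has an orthonormal basis formed by the level-$j$ messages and an erasure symbol $\bot$. Put $\cH=\bigoplus_m\cH_m$. The domain consists of the states
\[
|\psi_t\rangle=\bigotimes_{j=1}^L\Big(\sqrt p\,|\bot\rangle+\sqrt{1-p}\,|w_j(t)\rangle\Big)\in\cH_m ,
\]
where $m\ge1$ and $t$ is a leaf of tree $m$. For a node $u$ of tree $m$, let $P_u$ project onto the basis strings of $\cH_m$ whose $j$-th symbol lies in $\{\bot,w_j(u)\}$ for every $j\le|u|$. Let $\cF$ consist of the classifiers $2P_u-I$ for all nodes of all trees, and let $\cF'$ consist of those for leaves.

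Write $S_u$ for the set of leaves that extend $u$. For $u$ in tree $m$,
\begin{equation}\label{eq:accept}
\langle\psi_t|P_u|\psi_t\rangle=1\quad\text{if }t\in S_u,\qquad\langle\psi_t|P_u|\psi_t\rangle\le p_m\quad\text{otherwise}.
\end{equation}

\emph{$\cF$ is properly learnable.} Any two sets $S_u$ are nested or disjoint, so this family has VC dimension at most $2$. Given $\epsilon$ and $\delta$, take $n$ from Lemma~\ref{lem:vc} and choose $m_0$ with $p_{m_0}\le\min\{\epsilon,\delta\}$. Measure $n$ examples in the standard basis. Let $t_1,\dots,t_n$ be the underlying leaves. Each outcome shows its tree and its messages, with each message erased independently. Form a list consisting of:
\begin{itemize}
\item all nodes of the trees $m<m_0$;
\item the roots of the observed trees, and the root of one unobserved tree of index at least $m_0$;
\item for each pair of outcomes from the same tree, the two nodes decoded by (P1) at the first level where both messages are present and differ, if this decoding is possible.
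\end{itemize}
The length of the list is bounded in terms of $\epsilon$ and $\delta$.

Fix a node $u$ of excess risk at most $\epsilon$. We may assume that its tree has index $m\ge m_0$, since otherwise $u$ is listed. We claim that with probability at least $1-2\delta$, some listed node $v$ in a tree of index at least $m_0$ has $S_v$ agreeing with $S_u$ on $t_1,\dots,t_n$. If $S_u$ contains no sampled leaf, take the unobserved root. If it contains some sampled leaf and all sampled leaves of tree $m$, take the root of tree $m$.

In the remaining case, fix a sampled $t\in S_u$. Among the sampled leaves of tree $m$ outside $S_u$, let $t'$ have the longest common prefix with $t$. Let $j\le|u|$ be the first level at which they differ, and let $v$ be the prefix of $t$ of length $j$. Then $S_u\subseteq S_v$, and the choice of $t'$ ensures that no sampled leaf lies in $S_v\setminus S_u$. The leaves $t,t'$ and the level $j$ do not depend on the erasures. So both level-$j$ messages are present with probability at least $1-2p_m$, and then $v$ is listed. This proves the claim.

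By Lemma~\ref{lem:vc} and \eqref{eq:accept}, with probability at least $1-3\delta$ the list contains a node whose risk exceeds that of $u$ by at most $3\epsilon$. Lemma~\ref{lem:list} applies after rescaling $\epsilon$ and $\delta$.

\emph{$\cF'$ is not properly learnable.} Consider a proper learner with $n\ge1$ examples, and take $m\ge n$. Choose $t$ uniformly from the set $\mathcal T$ of leaves of tree $m$, and let every example be $(\psi_t,+1)$. The leaf $t$ has correlation $1$. By \eqref{eq:accept}, every other leaf has correlation at most $0$. The expected correlation of the learner is therefore at most the probability that it returns $t$.

Expand $\Psi_t=\psi_t^{\otimes n}$ according to the $2^{nL}$ erasure patterns. Call a pattern \emph{ambiguous} if some level is erased in all $n$ copies. The other patterns have total squared amplitude $(1-p^n)^L\le e^{-m}$. By (P2), a fixed ambiguous pattern produces at most $|\mathcal T|/q$ distinct basis vectors as $t$ varies. Let $\Pi$ project onto the span of these vectors over all ambiguous patterns. Then
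\[
\Tr\Pi\le2^{nL}|\mathcal T|/q\le2^{-L}|\mathcal T|,\qquad\|(I-\Pi)\Psi_t\|^2\le e^{-m}.
\]
Let $M_t$ be the learner's effect for the output $t$, so that $\sum_tM_t\le I$. Its probability of returning the correct leaf is
\[
\frac1{|\mathcal T|}\sum_t\|M_t^{1/2}\Psi_t\|^2\le2e^{-m}+\frac2{|\mathcal T|}\sum_t\Tr(\Pi M_t\Pi)\le2e^{-m}+2^{1-L}.
\]
This tends to $0$ as $m\to\infty$. Hence $\nprop(1/2)=\infty$ for $\cF'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coh}}
We first obtain a weak learner from a bound on the dimension.

\begin{lemma}[Weak Learner]\label{lem:weak}
Let $k=d_\gamma+1<\infty$. There is a measurement on at most $k$ copies of $\sigma$, at most $k$ copies of $\mu$ and a test register, whose effective operator $W$ satisfies $\Tr(W\Delta_\mu)\ge1/k$ for every $\gamma$-admissible pair $(\sigma,\tau)$.
\end{lemma}
\begin{proof}
Every ensemble of admissible pairs violates the inequality in Definition~\ref{def:dim}(a). The Hermitian contractions on $2k$ examples form a weak-$*$ compact convex set. By trace-norm duality and Lemma~\ref{lem:minimax}, one contraction $\mathbf T$ satisfies
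\[
\Tr\big(\mathbf T\,[\sigma^{\otimes k}\otimes(\mu^{\otimes k}-\mu_\circ^{\otimes k})]\big)\ge1
\]
for all admissible pairs. We have
\[
\mu^{\otimes k}-\mu_\circ^{\otimes k}=\sum_{i=1}^k\mu^{\otimes(i-1)}\otimes(\mu-\mu_\circ)\otimes\mu_\circ^{\otimes(k-i)},\qquad
\mu-\mu_\circ=\frac12\sum_{y=\pm1}y\,\Delta_\mu\otimes|y\rangle\langle y| .
\]
Choose $i\in[k]$ and $y\in\{\pm1\}$ uniformly. After the $k$ copies of $\sigma$, place $i-1$ copies of $\mu$, then the test state with label $y$, and then $k-i$ copies of $\mu$ with randomized labels. Measure $\mathbf T$ and multiply the outcome by $y$. For this measurement, $\Tr(W\Delta_\mu)$ is the average of the $k$ terms of the telescoping sum paired with $\mathbf T$. It is therefore at least $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coh}]
\emph{Part (a).} Take a coherent learner of accuracy $\gamma/2$ with $n$ examples. For an admissible pair,
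\begin{equation}\label{eq:edge}
\Tr(B(\sigma)\Delta_\mu)\ge\tfrac12\big(\opt(\sigma)-\gamma/2-\|\Delta_\tau\|_1\big)\ge\gamma/4 .
\end{equation}
Put $m=\lceil180/\gamma^2\rceil$ and suppose that $k\ge m(n+1)$. Run the learner $m$ times on disjoint examples, training on the first group of $k$ examples and testing on the second. Multiply each prediction by the test label. Given the pair, these products are independent signs. Their mean is at least $\gamma/4$ on $\sigma^{\otimes k}\otimes\mu^{\otimes k}$, and it is $0$ on $\sigma^{\otimes k}\otimes\mu_\circ^{\otimes k}$. By Hoeffding's inequality, comparing their average with $\gamma/8$ errs with probability at most $e^{-m\gamma^2/128}<1/4$ in either case. So the trace norm in Definition~\ref{def:dim}(a) exceeds $1$ for every ensemble, and $d_\gamma<m(n+1)$.

\emph{Part (b).} Put $k=d_{\epsilon/16}+1$ and
\[
\zeta=\frac{\lambda}{12D^2},\qquad r=\Big\lceil\Big(\frac{12}{\lambda\zeta}\Big)^4\Big\rceil .
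\]
We construct coherent learners $\bB^{(t)}$ on $n_t$ examples, starting from $\bB^{(0)}=0$ and $n_0=0$. The construction does not depend on $\sigma$. For the analysis, fix $\sigma$ over $\cX$ and write $B_t$ for the effective operator of $\bB^{(t)}$.

Given $\bB^{(t)}$, form its average $\overline\bB$ over $r$ blocks. Run the filtered source with $K_s(\overline\bB)$ in place of $K_s(B_t)$, and discard the $r$ blocks afterwards. This is a fixed channel that turns $rn_t+1$ examples into one copy of an example state $\tau$. Lemma~\ref{lem:calculus}(b), applied to $K_\pm\circ\clip$, gives
\[
\|\Delta_\tau+\widehat\Delta/4\|_1\le12\lambda^{-1}r^{-1/4}\le\zeta ,
\]
where $\widehat\Delta$ is formed from $B_t$. Running the channel on disjoint groups of examples gives exactly independent copies of $\tau$, and hence of $\mu=(\sigma'+\tau)/2$.

Feed copies of $\sigma'$ and $\mu$ to the measurement of Lemma~\ref{lem:weak}, with $\gamma=\epsilon/16$. The result is a coherent learner on at most $2k(rn_t+1)$ examples. Let $W$ be its effective operator, and put
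\[
g_1=\Tr(W\Delta_\mu),\qquad g_2=\Tr(B_t\Delta_\mu),\qquad g^2=g_1^2+g_2^2,\qquad E=\frac\lambda4(g_1W+g_2B_t).
\]
Each $g_i$ is the mean of a sign measured on fresh examples: run the relevant learner on one copy of $\mu$ and multiply its prediction by the label. Taking the tensor product of this observable with another copy of that learner gives a contraction with effective operator $g_1W$ or $g_2B_t$. Therefore $B_t+E$ is the effective operator of a fixed Hermitian operator of norm at most $2$ on at most $9k(rn_t+1)$ examples.

Let $\bB^{(t+1)}$ be the clipped average of this operator over $r$ blocks. It is a contraction, and by Lemma~\ref{lem:calculus}(a),
\[
\|B_{t+1}-\clip(B_t+E)\|\le\zeta,\qquad n_{t+1}\le9kr(rn_t+1).
\]
We have $\|E\|\le\lambda/2$, $8\Tr(E\Delta_\mu)=2\lambda g^2$ and $8\|E\|^2/\lambda\le\lambda g^2$. Parts (a) and (b) of Lemma~\ref{lem:step} now give
\begin{equation}\label{eq:progress}
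F(B_{t+1})\ge F(B_t)+\lambda g^2-6\zeta=F(B_t)+\lambda g^2-\frac\lambda{2D^2}.
\end{equation}

Suppose that $\Tr(B_t\Delta)\le\opt(\sigma)-\epsilon/2$. Then either $|g_2|>\epsilon/64$, or Lemmas~\ref{lem:step}(c) and~\ref{lem:weak} give $g_1\ge1/k$. In both cases $g^2\ge D^{-2}$. If instead $\Tr(B_t\Delta)>\opt(\sigma)-\epsilon/2$, then $F(B_t)\ge\opt(\sigma)-3\epsilon/4$. Thus \eqref{eq:progress} always implies
\[
F(B_{t+1})\ge\min\Big\{F(B_t)+\frac\lambda{2D^2},\ \opt(\sigma)-\epsilon\Big\}.
\]
Since $F(B_0)\ge-1$, after $T=\lceil4D^2/\lambda\rceil$ rounds we have $\Tr(B_T\Delta)\ge F(B_T)\ge\opt(\sigma)-\epsilon$. Finally, $k\le D$ and $r=D^{O(1)}$, so $n_T\le D^{O(T)}=D^{O(D^2/\epsilon)}$.

\emph{Part (c).} If $\opt(\sigma)\ge\gamma$, a learner of accuracy $\gamma/2$ has correlation at least $\gamma/2$ on $\sigma$ and correlation $0$ on $\sigma_\circ$. The test from part (a), run on $m$ blocks of $n+1$ examples, gives the same bound for $d^*_\gamma$. For a $\gamma$-admissible pair,
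\[
\opt(\mu)\ge\tfrac12\big(\opt(\sigma)-\|\Delta_\tau\|_1\big)\ge\gamma/2 .
\]
Tracing out $\sigma^{\otimes k}$ in Definition~\ref{def:dim}(a) then shows that $d_\gamma\le d^*_{\gamma/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cl}}
\begin{proof}
\emph{Lower bound.} Suppose that an ensemble satisfies Definition~\ref{def:dim}(b) with $k\ge\ncl(\gamma/2)$. Let $Z$ be the classifier returned by a learner of accuracy $\gamma/2$ on $\sigma^{\otimes k}$. The calculation \eqref{eq:edge} gives
\[
\gamma/4\le\E\Tr(Z\Delta_\mu)\le\E\big\|\E[\Delta_\mu\mid Z]\big\|_1\le1/k .
\]

\emph{Weak learner.} Put $k=\ell_{\epsilon/16}+1$ and $D=\max\{k,64/\epsilon\}$. For each ensemble of $(\epsilon/16)$-admissible pairs, some measurement violates Definition~\ref{def:dim}(b). Returning $W=\operatorname{sign}(\E[\Delta_\mu\mid Z])$ then gives $\E\Tr(W\Delta_\mu)>1/k$.

The classifiers form a compact metrizable space $\mathcal B$ in the weak-$*$ topology. Measurements with outcomes in $\mathcal B$ correspond to unital positive maps from $C(\mathcal B)$ to bounded operators. These maps form a compact convex set under pointwise weak-$*$ convergence. For each pair, $W\mapsto\Tr(W\Delta_\mu)$ belongs to $C(\mathcal B)$, so its expectation is a continuous affine function of the measurement. Lemma~\ref{lem:minimax} gives one measurement on $\sigma^{\otimes k}\otimes\tau^{\otimes k}$ whose output satisfies $\E\Tr(W\Delta_\mu)\ge1/k$ for every admissible pair.

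\emph{Boosting.} Start from $B_0=0$. In round $t$ the classifier $B_t$ is known, so one example gives an exact copy of its filtered source $\tau$. Hence Lemma~\ref{lem:step} applies with $\zeta=0$. Run the weak learner on $(\sigma',\tau)$ to obtain $W$, and define $g_1,g_2,g$ as in the preceding proof. Estimate each $g_i$ by the average $\hat g_i$ of $s$ signs measured on fresh copies of $\mu$. Set
\[
B_{t+1}=\clip\Big(B_t+\frac\lambda4(\hat g_1W+\hat g_2B_t)\Big).
\]
The estimates are unbiased and have variance at most $1/s$. Lemma~\ref{lem:step}(b) gives
\[
\E[F(B_{t+1})\mid B_t,W]\ge F(B_t)+\lambda(g^2-2/s).
\]
Call round $t$ \emph{bad} if $\Tr(B_t\Delta)\le\opt(\sigma)-\epsilon/2$. In a bad round, Lemma~\ref{lem:step}(c) and Jensen's inequality give $\E[g^2\mid B_t]\ge D^{-2}$. Since $F(B_T)-F(B_0)\le2$, summing over rounds yields
\[
\frac1T\sum_{t=0}^{T-1}\Pr[t\text{ is bad}]\le\frac{2D^2}{\lambda T}+\frac{2D^2}{s}.
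\]
The right side is at most $\epsilon/4$ for $T=\lceil16D^2/(\lambda\epsilon)\rceil$ and $s=\lceil16D^2/\epsilon\rceil$. A uniformly random iterate then has expected correlation at least $\opt(\sigma)-\epsilon/2-2(\epsilon/4)$. The number of examples is $T(2k+2s)=O(D^4/\epsilon^3)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:hier}}
\begin{proof}
A proper learner for $\cF$ is a classical-output learner for $\cF'$. This proves the first statement.

For the rank-one class, $\opt(\sigma)\le2\|\Delta_\sigma\|_2+|\Tr\Delta_\sigma|$. On two examples, measure the projector onto the symmetric subspace and multiply the outcome by both labels. If $\opt(\sigma)\ge\gamma$, then by Cauchy--Schwarz the mean of this product is
\[
\tfrac12\big(\|\Delta_\sigma\|_2^2+(\Tr\Delta_\sigma)^2\big)\ge\gamma^2/10 .
\]
On $\sigma_\circ$ the mean is $0$. Hoeffding's inequality gives $d^*_\gamma=O(\gamma^{-4})$, so the class is coherently learnable by Theorem~\ref{thm:coh}.

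Now let $\psi$ be a Haar-random rank-one projector on an $N$-dimensional subspace. Let the examples be $(\psi,+1)$ and $(I_N/N,-1)$ with equal probability. Then $\Delta_\sigma=(\psi-I_N/N)/2$ and $\opt(\sigma)=1-1/N$. Any $n$ examples can be prepared from $\psi^{\otimes n}$, so a classical output $Z$ is the outcome of a measurement on $\psi^{\otimes n}$.

The moment $\E\psi^{\otimes(n+1)}$ is proportional to the symmetric projector
\[
\Pi_{n+1}=\frac1{n+1}(\Pi_n\otimes I)\Big(I+\sum_{i=1}^n\mathrm{SWAP}_{i,n+1}\Big)(\Pi_n\otimes I).
\]
Given an event with effect $M$, the conditional mean of $\psi$ is therefore proportional to $\Tr(M')I_N+\sum_iM_i'$. Here $M'=\Pi_nM\Pi_n$, and $M_i'\ge0$ is its $i$-th marginal. It follows that $\E[\psi\mid Z]\ge I_N/(N+n)$ almost surely. The expected correlation of the learner is thus at most
\[
\tfrac12\E\big\|\E[\psi\mid Z]-I_N/N\big\|_1\le\frac n{N+n}.
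\]
Letting $N\to\infty$ shows that $\ncl(1/2)=\infty$.
\end{proof}

\end{document}
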